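# A note on the cost of scenario cuts for a robust knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Bertsimas and Sim, a robust knapsack constraint with $n$ items and budget $\Gamma$ amounts to $\binom n\Gamma$ classical knapsack constraints, one per scenario. Klopfenstein and Nace showed that the cover cuts of all these knapsacks can be handled at once. We study two stronger relaxations: the one given by all their lifted cover cuts, and the intersection of their convex hulls. For $\Gamma=n^{o(1)}$, we construct instances with polynomially bounded data on which any exact linear formulation of either relaxation needs $n^{(1-o(1))\Gamma}$ inequalities, even with additional variables. On these instances, enumerating the scenarios describes the second relaxation with $O(n^{\Gamma+3})$ inequalities, while the robust polyhedron itself has a formulation of polynomial size. When $\Gamma$ is part of the input, separation is strongly NP-hard for both relaxations, and it is $\Sigma_2^p$-complete for the second one with data in binary.

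**Keywords:** Robust optimization; Knapsack problem; Lifted cover inequalities; Extended formulations; Separation

## 1 Introduction

When the weights of a knapsack constraint are uncertain, the framework of Bertsimas and Sim (2004) protects a solution against any $\Gamma$ simultaneous deviations. Each choice of deviating items, or *scenario*, gives a classical knapsack set, whose valid inequalities are also valid for the robust problem. Klopfenstein and Nace (2007) gathered the covers of all the scenarios under the notion of robust cover, and separated them with a single compact 0-1 program. They also introduced extended robust covers, and stressed that their analysis spares the user an enumeration of the scenarios. Related covers were later studied by Büsing, Koster and Kutschka (2011). Joung and Park (2018) gave algorithms to separate robust covers and to lift them with respect to the robust set.

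However, covers are among the weakest cuts available for a classical knapsack. One would like to treat in the same global way the lifted covers of the scenarios, or all their valid inequalities. The current paper shows that, in the worst case, this requires almost as much as enumerating the scenarios.

- For $\Gamma=n^{o(1)}$, exact linear formulations of these relaxations can need $n^{(1-o(1))\Gamma}$ inequalities. For $\Gamma=\Theta(\sqrt n)$, the range used for probability guarantees, they can need $2^{\Omega(\sqrt n)}$. The instances have capacity at most $(\Gamma+1)n^2$ and deviations of at most 10%.
- Separation is strongly NP-hard when $\Gamma$ is part of the input. For fixed $\Gamma\ge2$, it cannot be done in time $O(n^{\Gamma-\varepsilon})$ under the Strong Exponential Time Hypothesis.

Both results persist if one adds all extended robust covers, and all cuts from convex combinations of scenarios.

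The closest earlier lower bounds are of two kinds. First, knapsack polyhedra can require large extended formulations: see Pokutta and Van Vyve (2013), and the preprint [11] for an exponent linear in $n$. These bounds need superpolynomial weights, and they concern the integer hull. In our instances the integer hull has a small formulation, and the relaxations do not. Secondly, NP-hardness is known for separating several families of knapsack cuts (Del Pia, Linderoth and Zhu (2022)) and for optimizing over the Gomory closure of a packing polytope (Eisenbrand, Fiorini, Rohwedder and Wei (2026)). To our knowledge, no lower bound of either kind was known for the scenario relaxations of a robust knapsack with polynomially bounded data.

## 2 Problems and formulations

### 2.1 A robust knapsack problem

Let $I=\{1,\dots,n\}$ and $1\le\Gamma\le n$. The nominal weights $\overline w_i>0$, the deviations $\hat w_i\ge0$, the capacity $c$ and the budget $\Gamma$ are integers. We assume $\overline w_i+\hat w_i\le c$ for all $i$. Sets are identified with their characteristic vectors, and $x(T)=\sum_{i\in T}x_i$. For $\xi\in[0,1]^n$, let
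$$\mathcal K_\xi=\Big\{x\in\{0,1\}^n \;\Big|\; \sum_{i\in I}(\overline w_i+\xi_i\hat w_i)x_i\le c\Big\}.$$
A scenario is a set $S\subseteq I$ with $|S|=\Gamma$. The robust knapsack polyhedron is
$$\mathcal K(\Gamma)=conv\Big(\bigcap_{|S|=\Gamma}\mathcal K_S\Big),$$
and its 0-1 points are called *robust sets*.

### 2.2 Scenario relaxations

A *lifted cover inequality* of $\mathcal K_S$ is obtained from $x(\mathcal C)\le|\mathcal C|-1$, where $\mathcal C$ is a minimal cover of $\mathcal K_S$. The other items are taken in some order, and each receives the largest coefficient which keeps the inequality valid for $\mathcal K_S$. We consider four subsets of $[0,1]^n$.

- $\mathcal L(\Gamma)$ is defined by the lifted cover inequalities of all the scenarios.
- $\mathcal S(\Gamma)=\bigcap_{|S|=\Gamma}conv(\mathcal K_S)$ is the set discussed in Section 3.1 of Klopfenstein and Nace (2007).
- $\mathcal A(\Gamma)$ is the intersection of the sets $conv(\mathcal K_\xi)$ over all $\xi\in[0,1]^n$ with $\xi(I)\le\Gamma$. This is the knapsack closure of Fischetti and Lodi (2010), called aggregation closure by Bodur et al. (2018).
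- $\mathcal E(\Gamma)$ is defined by all inequalities $x(T)\le r$ valid for $\mathcal K(\Gamma)$. These include the extended robust cover inequalities.

We have:
$$\mathcal K(\Gamma)\subseteq\mathcal A(\Gamma)\cap\mathcal E(\Gamma)\subseteq\mathcal S(\Gamma)\subseteq\mathcal L(\Gamma).$$

**Definition 1** *A set $\mathcal R$ is intermediate if $\mathcal A(\Gamma)\cap\mathcal E(\Gamma)\subseteq\mathcal R\subseteq\mathcal L(\Gamma)$.*

Thus $\mathcal L(\Gamma)$ and $\mathcal S(\Gamma)$ are intermediate, and they remain so when extended robust covers or aggregation cuts are added.

The *extension complexity* $xc(\mathcal R)$ of a polytope is the least number of inequalities in a linear system, possibly with additional variables and equations, whose projection is $\mathcal R$.

## 3 Polyhedral aspects of the scenario relaxations

### 3.1 General facts

The following upper bounds use standard techniques, and are recalled for comparison.

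**Lemma 1** *We have $xc(\mathcal S(\Gamma))=O\big(\binom n\Gamma nc\big)$ and $xc(\mathcal K(\Gamma))=O(n^2c)$. The subset of $[0,1]^n$ defined by the cover inequalities of all the scenarios has extension complexity $O(n\Gamma c)$.*

**Proof:** A knapsack polyhedron is a projection of the set of unit flows in its dynamic programming network, which has $O(nc)$ arcs. Using one network per scenario gives the first bound.

By the threshold argument of Bertsimas and Sim (2003), stated for knapsacks by Lee et al. (2012), a 0-1 point is robust if and only if
$$\sum_{i\in I}\big(\overline w_i+\max\{\hat w_i-\theta,0\}\big)x_i\le c-\Gamma\theta$$
for some $\theta\in\{0,\hat w_1,\dots,\hat w_n\}$. The formulation of Balas (1998) for a union of polytopes gives the second bound.

For the last bound, take an acyclic network whose states record the current item, the number of deviations used (at most $\Gamma$), and the weight truncated at $c+1$. Taking item $i$ has length $1-x_i$, and skipping it has length 0. All cover inequalities hold exactly when every path reaching weight $c+1$ has length at least 1. Node potentials express this with $O(n\Gamma c)$ inequalities. □

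Klopfenstein and Nace observed that $\mathcal S(\Gamma)$ may be larger than $\mathcal K(\Gamma)$. The worst-case loss is easily determined.

**Proposition 1** *Fix $\Gamma\ge1$ and $\rho>0$, and let $\Gamma'=\min\{\Gamma,2\}$. Over all instances with $\hat w\le\rho\overline w$ and positive profits, the supremum of the ratio between the optimal values on $\mathcal S(\Gamma)$ and on $\mathcal K(\Gamma)$ is $\lceil1+\Gamma'\rho\rceil$.*

**Proof:** The set $\mathcal S(\Gamma)$ lies in the nominal knapsack polyhedron. Partition a nominally feasible set into as few robust sets as possible, with nominal weights $A_1\le\dots\le A_m$. If $m\ge2$, the union of the first two parts is not robust. Hence
$$(1+\rho)(A_1+A_2)>c\ge \tfrac m2(A_1+A_2).$$
When $\Gamma=1$, we also have $A_1+(1+\rho)A_2>c\ge A_1+(m-1)A_2$. In all cases $m<2+\Gamma'\rho$, which gives the upper bound.

Now let $m=\lceil1+\Gamma'\rho\rceil$. Take unit profits, $\overline w_i=a$, $\hat w_i=\lfloor\rho a\rfloor$ and $c=ma$. For large $a$, the non-empty robust sets are the singletons. For $n\ge\Gamma+m$, consider the point whose coordinates all equal $1/(\Gamma+(n-\Gamma)/m)$. For any scenario $S$, it is a convex combination of singletons of $S$ and $m$-subsets of $I\setminus S$. It therefore lies in $\mathcal S(\Gamma)$, and its profit tends to $m$ as $n$ grows. □

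### 3.2 Lifted covers which detect sums

We now build instances whose lifting coefficients tell whether given integers are sums of two labels.

Let $H\ge1$ be an integer. Let $V$ and $B$ be disjoint subsets of $\{-H,\dots,H\}$, with $|V|\ge\Gamma$. Let $J$ be a finite family of *targets* in the same range, repetitions being allowed. In this subsection, $S$ always denotes a subset of $V$ of cardinality $\Gamma$.

We say that $S$ *hits* the target $j$ if $j$ is the sum of two distinct elements of $S\cup B$, and that it *misses* $j$ otherwise. Let $\delta_j(S)=1$ if $S$ misses $j$, and $\delta_j(S)=0$ otherwise. Set
$$P=80H,\qquad M=(\Gamma+1)(P+1),\qquad c=(P+1)M-1,$$
$$p_i=18H+3i\quad(i\in V\cup B),\qquad t_j=36H+3j\quad(j\in J).$$
The instance has four disjoint kinds of items.

| items | nominal weight | deviation |
|---|---|---|
| a set $U$ of $P+1$ *fillers* | $M+1$ | $0$ |
| a *selector* for each $i\in V$ | $M(p_i-1)$ | $M$ |
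| a *connector* for each $i\in B$ | $Mp_i$ | $0$ |
| a *test* for each $j\in J$ | $c-Mt_j$ | $0$ |

Each item fits alone, $\hat w\le\overline w/10$, and $c\le(\Gamma+1)n^2$.

Let $p_i^S=p_i-1$ for $i\in V\setminus S$, and $p_i^S=p_i$ for $i\in S\cup B$. In scenario $S$, the item $i\in V\cup B$ weighs $Mp_i^S$. Consider the inequality
$$\pi^Sx:=x(U)+\sum_{i\in V\cup B}p_i^Sx_i+\sum_{j\in J}\big(P-t_j+\delta_j(S)\big)x_j\le P.\tag{1}$$
The following sets, called *standard* for $S$, satisfy (1) with equality:

- (a) any $P$ fillers;
- (b) an item $i\in V\cup B$, with $P-p_i^S$ fillers;
- (c) the test of a missed target $j$, with $t_j-1$ fillers;
- (d) the test of a hit target $j$, with two elements of $S\cup B$ whose sum is $j$.

**Lemma 2** *The standard sets for $S$ belong to $\mathcal K_\xi$ whenever $\xi_i\le\Gamma/(\Gamma+1)$ for all $i\in V\setminus S$. Moreover, (1) is a lifted cover inequality of $\mathcal K_S$.*

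**Proof:** Under $\xi$, a set of type (a) or (b) weighs at most
$$MP+P+\frac{\Gamma}{\Gamma+1}M=MP+M-1=c.$$
Type (c) is feasible because $(t_j-1)(M+1)\le Mt_j$. Type (d) weighs at most $c$, since $i+i'=j$ implies $p_i+p_{i'}=t_j$.

Let us check that (1) holds for $X\in\mathcal K_S$. Every item other than a test weighs at least $M$ times its coefficient, and a filler weighs strictly more. If $X$ contains no test, (1) follows from $c<M(P+1)$.

Each test weighs more than $c/2$, so we may suppose that $X$ contains exactly one test $j$. Its other items weigh at most $Mt_j$, and their coefficients add up to at most $t_j$. It suffices to show that equality forces $\delta_j(S)=0$. In that case there is no filler, and $t_j$ is a sum of values $p_i^S$. Since $14H\le p_i^S\le21H$ and $33H\le t_j\le39H$, the sum has exactly two terms. Reducing modulo 3 shows that neither comes from $V\setminus S$. Hence $S$ hits $j$.

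Finally, $U$ is a minimal cover of $\mathcal K_S$. Lift first the items of $V\cup B$, and then the tests. Each lifted item belongs to a standard set whose other items are fillers or were lifted earlier. This set lies in $\mathcal K_S$ and is tight, so the coefficient in (1) is the largest possible at that step. □

The sum $\sigma=\sum_{i\in V\cup B}p_i^S$ does not depend on $S$. Let $\eta=(P+1)^{-2}$. Given $\beta\in[0,1]$ and $y\in\mathbb R_+^J$ with $y(J)\le1$, define the point $x=x(y,\beta)$ by
$$x_i=\eta\quad(i\in V\cup B),\qquad x_j=\eta y_j\quad(j\in J),$$
$$x(U)=P-\eta\Big(\sigma+\sum_{j\in J}(P-t_j)y_j+\beta\Big),$$
all fillers having the same value. As $|V\cup B|\le2H+1$, we have $P-1\le x(U)\le P$ and $x(I\setminus U)\le1/(P+1)$. The slack of (1) at this point is
$$P-\pi^Sx=\eta\Big(\beta-\sum_{j\in J}\delta_j(S)y_j\Big).\tag{2}$$

The next lemma is the key step. For these points, the inequalities (1) imply all the other cuts under consideration.

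**Lemma 3** *If $x=x(y,\beta)$ satisfies (1) for every $S\subseteq V$ with $|S|=\Gamma$, then $x\in\mathcal A(\Gamma)\cap\mathcal E(\Gamma)$.*

**Proof:** Let $\xi\in[0,1]^n$ with $\xi(I)\le\Gamma$. Let $S$ consist of $\Gamma$ selectors with the largest values $\xi_i$. Any other selector satisfies $(\Gamma+1)\xi_i\le\Gamma$. By Lemma 2, all the standard sets for $S$ lie in $\mathcal K_\xi$.

Draw a standard set as follows, choosing the required fillers uniformly at random.

1. For each $j\in J$, take a set of type (c) or (d) containing the test $j$ with probability $\eta y_j$. This uses each $i\in V\cup B$ with some probability $\eta_i\le\eta$.
2. For each $i\in V\cup B$, take a set of type (b) containing $i$ with probability $\eta-\eta_i$.
3. The probabilities above add up to at most $(2H+2)\eta\le1$. With the remaining probability, take a set of type (a).

The mean $x'$ lies in $conv(\mathcal K_\xi)$, agrees with $x$ outside $U$, and is constant on $U$. Since $\pi^Sx'=P\ge\pi^Sx$, we get $0\le x\le x'$. Thus $x\in conv(\mathcal K_\xi)$, and $x\in\mathcal A(\Gamma)$.

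It remains to show that each non-empty $T\subseteq I$ contains a robust set of cardinality at least $x(T)$. Let $t=|T\cap U|$.

- If $t=0$, then $x(T)\le1$, and a singleton suffices.
- If $1\le t\le P$, then $x(T)\le(tP+1)/(P+1)\le t$, and $T\cap U$ suffices.
- If $t=P+1$, then $x(T)\le\pi^Sx\le P$, since all coefficients in (1) are at least 1. Any $P$ fillers suffice. □

### 3.3 Encoding independent choices

We now choose the labels so that the scenarios which matter correspond to $g$ independent choices among $N$ values, where $1\le g\le\Gamma$. Labels are first described as vectors of $\mathbb Z^4$.

Let $q$ be a prime with $2g<q\le4g$. For $1\le a\le g$, let $\tau(a)$ be the residue of $a^2$ modulo $q$, as in the construction of Erdős and Turán (1941). The map $\tau$ is injective, since $q>2g$. Given an integer $Q\ge1$, we use the following vectors.

- *Block* $a$ consists of the selectors $v(a,s)=(a,\tau(a),s,0)$, for $0\le s<N$.
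- The *guards* are the targets $(2a,2\tau(a),s,0)$, for $1\le a\le g$ and $0\le s\le2N$.
- The connectors and the other targets, called *probes*, will be chosen in each application. They lie in the box $[-8g,8g]^2\times[-2N,2N]\times[-2Q,2Q]$, and their last coordinate is in $\{Q+1,\dots,2Q\}$.

The linear map
$$\psi(u)=u_1+33g\,u_2+(33g)^2u_3+9N(33g)^2u_4$$
is injective on the integer points of twice this box. Hence two of our vectors add up to a third one exactly when their images do. Let $H_0=\Theta(g^2NQ)$ be the maximum of $\psi$ on the box.

We replace each vector by its image, add $\Gamma-g$ *dummy* selectors $2H_0+1,\dots,2H_0+\Gamma-g$, and take
$$H=2H_0+\Gamma.$$
A sum involving a dummy exceeds $H_0$, so it is never a target. The instance of Section 3.2 has at most $87H$ items. Any number $n\ge87H$ of items is reached by repeating a target; these copies always receive $y_j=0$.

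For $\mathbf s\in\{0,\dots,N-1\}^g$, let $S(\mathbf s)$ consist of the dummies and of $v(1,s_1),\dots,v(g,s_g)$. For a probe $j$, write $\phi_j(\mathbf s)=\delta_j(S(\mathbf s))$. The last coordinate shows that a probe can only be hit by a selector together with a connector, and a guard only by two selectors.

**Lemma 4** *Let $f(\mathbf s)=\beta_0-\sum_j\gamma_j\phi_j(\mathbf s)$, where $j$ ranges over the probes, $\beta_0\ge0$ and $\gamma\ge0$. There are a point $x^f$ and a number $\omega_f>0$ such that*
$$P-\pi^{S(\mathbf s)}x^f=\omega_f\,f(\mathbf s)\quad\text{for all }\mathbf s.\tag{3}$$
*For any intermediate set $\mathcal R$, we have $x^f\in\mathcal R$ if and only if $f\ge0$ everywhere.*

**Proof:** Two selectors of the same block add up to a guard. Conversely, suppose that selectors of blocks $a'$ and $a''$ add up to a guard of block $a$. Then $a'+a''=2a$ and $a'^2+a''^2\equiv2a^2\pmod q$. Hence $2(a'-a)^2\equiv0\pmod q$, and $a'=a''=a$.

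Thus a set $S\subseteq V$ of cardinality $\Gamma$ misses all the guards exactly when it has at most one selector in each block. As there are only $\Gamma-g$ dummies, this means that $S=S(\mathbf s)$ for some $\mathbf s$.

Let $h$ be the number of guards, $G=\sum_j\gamma_j$, and $Z=1+\beta_0+(h+1)G$. Put $y_j=\gamma_j/Z$ for the probes, $y_j=G/Z$ for the guards, and $\beta=(\beta_0+hG)/Z$. With $x^f=x(y,\beta)$, equation (2) gives (3) with $\omega_f=\eta/Z$.

Any other $S\subseteq V$ of cardinality $\Gamma$ hits a guard. Then $\sum_j\delta_j(S)y_j\le hG/Z\le\beta$, and (1) holds. So if $f\ge0$, Lemma 3 gives $x^f\in\mathcal R$. If $f$ takes a negative value, Lemma 2 gives $x^f\notin\mathcal L(\Gamma)$. □

### 3.4 Size of the formulations

We use the following consequence of the theorem of Yannakakis (1991). Take a polytope $\mathcal R$ of positive dimension, finitely many valid inequalities, and finitely many points of $\mathcal R$. Then the positive entries of the matrix of slacks can be covered by $xc(\mathcal R)$ rectangles containing no zero entry. Here a rectangle is the product of a set of rows and a set of columns.

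The matrix below is a large-alphabet form of the unique disjointness matrix used by Fiorini et al. (2015). The proof is a weighted version of the induction of Kaibel and Weltge (2015). Matrices of small rank which need almost one rectangle per row were obtained by Kwan, Sauermann and Zhao (2022) with another method; the present form has the advantage of being quadratic.

Let $D\ge1$ be an integer, $b=2^D$ and $\Sigma=\{0,\dots,b-1\}$. For $z\in\Sigma^k$ and $Y=(Y_1,\dots,Y_k)$ with $Y_e\subseteq\Sigma$, let $\mu(z,Y)=|\{e\mid z_e\in Y_e\}|$.

**Lemma 5** *Call a rectangle admissible if it contains no pair $(z,Y)$ with $\mu=1$. At least $\big(b/(2D+1)\big)^k$ admissible rectangles are needed to cover the pairs with $\mu=0$.*

**Proof:** There are $(b2^{b-1})^k$ pairs with $\mu=0$. Let $\Lambda=(2D+1)2^{b-1}$. We show by induction that an admissible rectangle $F\times F'$ contains at most $\Lambda^k$ of them. This is clear for $k=0$.

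For $z'$ and $Y'$ of length $k-1$, let
$$A(z')=\{\alpha\mid(z',\alpha)\in F\},\qquad\mathcal Y(Y')=\{X\mid(Y',X)\in F'\}.$$
For $X\subseteq\Sigma$ and $\alpha\in\Sigma$, define the rectangles
$$R_X=\{z'\mid A(z')\not\subseteq X\}\times\{Y'\mid X\in\mathcal Y(Y')\},$$
$$R_\alpha=\{z'\mid\alpha\in A(z')\}\times\{Y'\mid\alpha\notin X\text{ for some }X\in\mathcal Y(Y')\}.$$
Each of their pairs extends to a pair of $F\times F'$ with the same value of $\mu$. They are therefore admissible.

Fix $(z',Y')$ with $\mu=0$, such that $A=A(z')$ and $\mathcal Y=\mathcal Y(Y')$ are non-empty. This pair has $|A||\mathcal Y|$ extensions in $F\times F'$. By admissibility, every $X\in\mathcal Y$ is disjoint from $A$. So the pair lies in $R_X$ for all $X\in\mathcal Y$, and in $R_\alpha$ for all $\alpha\in A$. Moreover, either $|A|\le D$, or $|\mathcal Y|\le2^{b-|A|}\le2^{b-D-1}$. In both cases,
$$|A||\mathcal Y|\le D|\mathcal Y|+2^{b-D-1}|A|.$$
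Sum over all such $(z',Y')$, and apply the induction hypothesis to the $2^b$ rectangles $R_X$ and the $b$ rectangles $R_\alpha$. The total is at most $(D2^b+b2^{b-D-1})\Lambda^{k-1}=\Lambda^k$. □

**Theorem 1** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $g,\Gamma,n$ be integers with $1\le g\le\Gamma$ and $n\ge C\max\{g^2,\Gamma\}$. There is an instance with $n$ items, budget $\Gamma$, $c\le(\Gamma+1)n^2$ and $\hat w\le\overline w/10$, for which every intermediate polytope $\mathcal R$ satisfies*
$$xc(\mathcal R)\ge\Big(\frac n{g^2}\Big)^{(1-\varepsilon)g}.$$

**Proof:** Choose $D$ such that $b=2^D$ satisfies $2D+1\le b^{\varepsilon/2}$. Let $\nu=n/g^2$, and let $\ell\ge1$ be the least integer with $b^\ell\ge\nu^{1-\varepsilon/2}$. We apply Section 3.3 with $N=b^\ell$ and $Q=\ell^2b^2$. For fixed $\varepsilon$, we have $H_0/n=O(\nu^{-\varepsilon/2}\log^2\nu)$. Hence $87H\le n$ when $C$ is large enough.

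Write each $s\in\{0,\dots,N-1\}$ with $\ell$ digits in base $b$. Number by $\lambda=Q+1,\dots,2Q$ the quadruples $(r,\alpha,r',\alpha')$, where $r,r'\in\{1,\dots,\ell\}$ and $\alpha,\alpha'\in\Sigma$. For each $\lambda$, introduce:

- the connectors $(0,d,-s,\lambda)$, for $|d|\le4g$ and all $s$ whose digit $r$ differs from $\alpha$;
- the connectors $(d,0,-s,\lambda)$, for $|d|\le4g$ and all $s$ whose digit $r'$ differs from $\alpha'$;
- the probes $(a,\tau(a'),0,\lambda)$, for $1\le a,a'\le g$.

A connector listed twice is kept once.

A selector $v(a'',s)$ hits the probe $(a,\tau(a'),0,\lambda)$ with a connector of the first type exactly when $a''=a$ and digit $r$ of $s$ differs from $\alpha$. Since $\tau$ is injective, it does so with a connector of the second type exactly when $a''=a'$ and digit $r'$ of $s$ differs from $\alpha'$.

Identify $\mathbf s$ with the string $z\in\Sigma^k$ of all its digits, where $k=\ell g$. The functions $\phi_j$ are then precisely the indicators of the events
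$$z_e=\alpha\ \text{ and }\ z_{e'}=\alpha',$$
for all positions $e,e'$ (possibly equal) and all $\alpha,\alpha'\in\Sigma$.

For each $Y$, expanding the square shows that $f_Y(z)=(\mu(z,Y)-1)^2$ is a constant plus a linear combination of these indicators. For fixed $(e,e')$, the $b^2$ indicators add up to 1. We can therefore make all their coefficients non-positive by increasing the constant, which is then non-negative because $f_Y\ge0$. Lemma 4 provides points $x^{f_Y}\in\mathcal R$.

The inequalities (1) for the scenarios $S(\mathbf s)$ are valid for $\mathcal R$ by Lemma 2. By (3), their slacks at these points vanish exactly when $\mu(z,Y)=1$. The theorem of Yannakakis and Lemma 5 give
$$xc(\mathcal R)\ge\Big(\frac b{2D+1}\Big)^{\ell g}\ge N^{(1-\varepsilon/2)g}\ge\nu^{(1-\varepsilon)g}.\qquad\square$$

**Corollary 1** *Among the instances with $n$ items, budget $\Gamma$, $c\le(\Gamma+1)n^2$ and $\hat w\le\overline w/10$, the largest value of $xc(\mathcal S(\Gamma))$ is:*

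- *(i) at most $O(n^{\Gamma+3})$;*
- *(ii) at least $n^{(1-o(1))\Gamma}$, if $\Gamma=n^{o(1)}$;*
- *(iii) at least $2^{\Omega(\sqrt n)}$, if $\Gamma=\Omega(\sqrt n)$ and $\Gamma=o(n)$.*

*The lower bounds also hold for $\mathcal L(\Gamma)$.*

**Proof:** Part (i) follows from Lemma 1. For (ii), take $g=\Gamma$ and $\varepsilon$ arbitrarily small. For (iii), take $\varepsilon=1/2$, $C\ge4$ and $g=\min\{\Gamma,\lfloor\sqrt{n/C}\rfloor\}$. □

In particular, when $\Gamma\to\infty$ and $\Gamma=n^{o(1)}$, the worst-case size of $\mathcal S(\Gamma)$ on these instances is $\binom n\Gamma^{1\pm o(1)}$. In contrast, Lemma 1 gives $xc(\mathcal K(\Gamma))=O(\Gamma n^4)$.

The inequalities responsible for the bound are strong: for $S=S(\mathbf s)$, inequality (1) defines a facet of $\mathcal K(\Gamma)$ itself. Indeed, the standard sets which avoid $V\setminus S$ are robust. For $v\in V\setminus S$, let $v'$ be the selector of $S$ in the same block. Then $v$, $v'$ and the test of the guard $v+v'$ form a robust set which is tight for (1). Ordering the items as $U$, $S\cup B$, the tests, and $V\setminus S$, we obtain a block triangular system of $n$ linearly independent tight points.

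Note also that at most five selectors fit in the knapsack. For $\Gamma\ge5$, the polyhedron $\mathcal K(\Gamma)$ of these instances is thus a classical knapsack polyhedron. The large size comes entirely from treating one scenario at a time.

### 3.5 Separation of scenario cuts

By Lemma 1, robust covers and $\mathcal K(\Gamma)$ can be separated in pseudo-polynomial time. Separation over $\mathcal S(\Gamma)$ can be done with $\binom n\Gamma$ pseudo-polynomial computations. The next result shows that this factor is essentially needed, under the Strong Exponential Time Hypothesis (SETH) of Impagliazzo and Paturi (2001). The hypothesis states that there is no $\delta>0$ such that, for every $k$, $k$-SAT on $\nu$ variables is solvable in time $O(2^{(1-\delta)\nu})$.

**Theorem 2** *Let an intermediate set $\mathcal R$ be associated with each instance, and consider the problem of deciding whether a rational point lies outside $\mathcal R$.*

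- *(i) When $\Gamma$ is part of the input, this problem is strongly NP-hard.*
- *(ii) For fixed $\Gamma\ge2$ and $\varepsilon>0$, it cannot be solved in time $O(n^{\Gamma-\varepsilon})$ unless SETH fails.*

*Both statements hold for $c\le(\Gamma+1)n^2$, $\hat w\le\overline w/10$, and points whose coordinates have $O(\log n)$ bits.*

**Proof:** Take a formula with $m$ distinct clauses of at most $k$ literals, on $\nu=\ell\Gamma$ variables (add unused variables if needed). As in Pătraşcu and Williams (2010), split the variables into $\Gamma$ groups of size $\ell$. We apply Section 3.3 with $g=\Gamma$ and $N=2^\ell$, so that $s_a$ is an assignment of group $a$.

A *pattern* is a clause together with an assignment of its variables which satisfies it. Number the $Q\le2^km$ patterns by $\lambda=Q+1,\dots,2Q$. For each of them, introduce the probe $(0,0,0,\lambda)$. Introduce the connector $(-a,-\tau(a),-s,\lambda)$ whenever the assignment $s$ of group $a$ contradicts the pattern.

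The probe is missed exactly when $\mathbf s$ agrees with the pattern. Hence $\sum_j\phi_j(\mathbf s)$ is the number of satisfied clauses. Let $f=m-1-\sum_j\phi_j$. By Lemma 4, $x^f\notin\mathcal R$ if and only if the formula is satisfiable.

The instance has $n=\Theta(\Gamma^2NQ)$ items, and all numerators and denominators are polynomial in $n$. For fixed $k$, the construction takes time $2^\ell\,poly(\nu)$. Taking $k=3$ and $\ell=1$ proves (i). For fixed $\Gamma\ge2$, an algorithm as in (ii) would solve $k$-SAT in time $\big(2^{\nu/\Gamma}+2^{(1-\varepsilon/\Gamma)\nu}\big)poly(\nu)$ for every $k$, contradicting SETH. □

The separation problem of Klopfenstein and Nace is NP-hard for large weights, but it remains a compact 0-1 program. This property is also lost for $\mathcal S(\Gamma)$, unless the polynomial hierarchy collapses.

**Theorem 3** *With data in binary and $\Gamma$ part of the input, deciding whether a rational point lies outside $\mathcal S(\Gamma)$ is $\Sigma_2^p$-complete. This holds even for $\hat w\in\{0,1\}^n$ and the point $(\frac12,\dots,\frac12)$.*

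**Proof:** For membership in $\Sigma_2^p$, guess a scenario $S$ and a violated facet inequality of $conv(\mathcal K_S)$. It has polynomial encoding length, and its validity is a coNP statement.

For hardness, we use Subset-Sum-Interval. Given positive integers $u_1,\dots,u_k$, $L$ and $r\le k$, it asks whether some integer of $[L,L+2^r-1]$ is not a subset sum of the $u_i$. It was proved $\Sigma_2^p$-complete by Eggermont and Woeginger (2013), and applied to bilevel knapsacks by Caprara et al. (2014).

Let $\Gamma=r$ and $E=L+2^r$. Put $\alpha_h=2^{h-1}$ for $1\le h\le r$, and $\alpha_h=0$ for $r<h\le2r$. Create $2r$ uncertain items, of nominal weights $(r+1)(E+\alpha_h)$ and deviation 1, and $k$ certain items of weights $(r+1)u_i$. Let $W$ be their total nominal weight plus $r$, and let
$$T=(r+1)(rE+E-1)+r\le W.$$
Add two certain items of weights $2W-T$ and $W+T$, and set $c=2W$.

Only the scenarios $S$ made of $r$ uncertain items matter, since the weights in any other scenario are dominated by those of such an $S$. In these scenarios the total weight is $2c$. Hence $(\frac12,\dots,\frac12)\in conv(\mathcal K_S)$ if and only if some set weighs exactly $c$. Indeed, a convex combination can only use such sets, and conversely one such set can be averaged with its complement.

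A set of weight $c$ contains exactly one of the last two items. Up to complementation, it corresponds to a subset of the other items of weight $T$. Reducing modulo $r+1$ shows that this subset contains all of $S$. Its remaining items weigh $(r+1)(E-1-\alpha(S))$, so none of them is uncertain.

Thus the point lies in $conv(\mathcal K_S)$ exactly when $E-1-\alpha(S)$ is a subset sum of the $u_i$. As $S$ varies, this number takes exactly the integer values of $[L,L+2^r-1]$. □

## 4 Conclusion

The relaxations obtained from the individual scenarios of a robust knapsack problem have been studied. With polynomially bounded data, the robust covers have a compact linear formulation, and so has the robust polyhedron. Between the two, the lifted covers and the convex hulls of the scenarios can require $n^{(1-o(1))\Gamma}$ inequalities when $\Gamma=n^{o(1)}$. For the convex hulls, enumerating the scenarios is then nearly optimal in the worst case.

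These bounds concern exact descriptions, and they leave open the cost of approximating $\mathcal S(\Gamma)$ within a factor $1+\varepsilon$. They do not cover the closure of covers lifted with respect to the robust set, which need not be intermediate. The exact order of growth of $xc(\mathcal S(\Gamma))$ for larger budgets also remains to be determined.
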